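# The splittable pickup and delivery problem with reloads is NEXP-complete on a fixed network

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the splittable pickup and delivery problem with reloads, demands may be divided arbitrarily and left at intermediate stops. Kerivin, Lacroix, Mahjoub and Quilliot proved the problem NP-hard, gave time-indexed formulations, and asked for a model without time indexation. We prove that, with volumes written in binary and no deadline, the decision problem is NEXP-complete. This holds for one vehicle, a fixed set of points in the plane with rounded-up Euclidean distances, and a fixed list of origin-destination pairs. Consequently, without any complexity assumption, the problem is not in NP and has no exact mixed-integer linear formulation that can be written down in polynomial time. If the total volume is $\rho$ truckloads, a time-indexed formulation with $O(\rho)$ variables and constraints is exact on every fixed network with fixed origin-destination pairs. On our network, no algorithm running in time $\rho^{1-\varepsilon}$ produces exact formulations of size $\rho^{1/2-\varepsilon}$, even up to factors polynomial in the input length.

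**Keywords:** Transportation problem; reloads; computational complexity; mixed-integer linear program; time indexation.

## 1 Introduction

Exact methods for vehicle routing usually start from a short description of a solution, such as the number of vehicles and the amount of goods on each link. When goods can be transferred between trips, this description is not enough, because goods must reach a stop before they are collected there. The usual remedy is to copy the network once per time period. In this paper we show that a blow-up of this kind cannot be avoided.

We consider the *Splittable Pickup and Delivery Problem with Reloads* (SPDPR) of Kerivin et al. (2008). Identical vehicles, based at a depot, have to serve demands, each given by an origin, a destination and a volume. Any fraction of a demand may be put down at any stop and collected later. Stops and links may be visited repeatedly, and the total travel cost is to be minimized. Kerivin et al. proved that the SPDPR is NP-hard and gave two formulations on a space-time graph. They closed their paper by asking for a model that does not use time indexation.

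Volumes are numbers written in binary, so a short instance can require very many trips. For several classical problems this is harmless. The many-visits travelling salesman problem is polynomial for a fixed number of cities (Cosmadakis and Papadimitriou, 1984). The cutting stock problem is in NP (Eisenbrand and Shmonin, 2006) and is polynomial for a fixed number of item types (Goemans and Rothvoss, 2020). One might expect the SPDPR likewise to have a model whose number of variables depends only on the network and the number of demands.

We prove that the SPDPR is instead complete for nondeterministic exponential time (NEXP). One fixed Euclidean network suffices, with only the volumes, the capacity and the budget as input. Since NP differs from NEXP, compact formulations are ruled out unconditionally. We also show that the necessary size of a formulation is governed by the number $\rho$ of truckloads. On our network, size about $\rho$ is attained by time indexation, and efficiently generated formulations cannot have size $\rho^{1/2-\varepsilon}$.

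The following example shows where the difficulty comes from. Suppose that one unit of goods originates at a stop $v$, and that the budget forces the vehicle to be full whenever it enters or leaves $v$. Then $v$ holds exactly one unit whenever the vehicle is elsewhere. Suppose that two demands, of total volume $N$, can only get past $v$ by being left there and collected later, and that this can be done $N$ times. Then the amounts $x(t)$ and $y(t)$ handled on the $t$-th occasion satisfy $x(t)+y(t)=1$ for *every* $t$. A constraint on total volumes has thus produced exponentially many linear equations. With enough equations of this kind, the digits of the loads can serve as the memory of a computer.

We now review related work. To our knowledge, NP-hardness is the strongest published lower bound for solving the SPDPR exactly. Kerivin et al. (2012) studied which information is needed to represent solutions of a single-vehicle preemptive variant, and derived integer programs from it. Approximation of the preemptive dial-a-ride problem was studied by Charikar and Raghavachari (1998) and Gørtz (2006). Zhao and Xiao (2026) treat the non-preemptive problem with multiplicities in binary. Koutecký and Zink (2020) obtained NP-hardness for scheduling problems with few job types, and Orlin (1981) obtained PSPACE-hardness for periodic optimization problems.

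Some ingredients of our proof are known. The encoding of stacks by real numbers is taken from Koiran et al. (1994) and Siegelmann and Sontag (1995). Real-valued variables also lead to NEXP-completeness for time-bounded reachability in hybrid automata (Brihaye et al., 2012). Unions of polytopes are modelled as in Jeroslow and Lowe (1984). Expressing linear systems by flows and complementary amounts goes back to Itai (1978) and De Loera and Onn (2006). Our contribution is to make a single vehicle enforce such a system, period after period, when it has no timetable, no storage limits and no forbidden links.

Section 2 states the main theorem and proves membership in NEXP. In Section 3 we show that the SPDPR can simulate what we call relay networks. Section 4 shows that relay networks can simulate periodic linear systems, and Section 5 that these can simulate Turing machines. Section 6 gives the consequences for formulations.

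We end this section with some notation. The encoding length of an instance $I$ is $|I|$. The class $\mathrm{NTIME}(t(\ell))$ consists of the languages accepted by a nondeterministic multitape Turing machine in $O(t(\ell))$ steps on inputs of length $\ell$. NEXP is the union of the classes $\mathrm{NTIME}(2^{\ell^c})$, and EXP is its deterministic counterpart. We use the nondeterministic time hierarchy theorem (Seiferas et al., 1978; Žák, 1983) in the following form: *some language in $\mathrm{NTIME}(2^\ell)$ is not in $\mathrm{NTIME}(2^\ell/\ell)$.*

## 2 Complexity of the SPDPR

Let $G=(V,A)$ be a complete directed graph with a depot $v_0$ and $n$ other vertices, called *stops*. The costs $c(u,v)\in\mathbb Q_+$ satisfy the triangle inequalities. There is a nonempty fleet $F$ of vehicles of capacity $B$, a positive integer. Each demand $p\in P$ has an origin stop $o^p$, a destination stop $d^p\ne o^p$ and a volume $q^p\in\mathbb Q_+$. Zero volumes are allowed, but the total is positive. The number of *truckloads* is
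$$\rho=\Big\lceil \sum_{p\in P}q^p/B\Big\rceil .$$

A *solution* is a finite sequence of *moves*. In a move, a vehicle goes from its current position $u$ to a vertex $v$, at cost $c(u,v)$. It transfers from $u$ to $v$ nonnegative real amounts of the demands present at $u$, with total at most $B$. Each vehicle that is used leaves the depot once and returns once, and these two moves are empty. At the end, every demand must be entirely at its destination. The least cost of a solution is denoted by OPT.

This is the problem of Kerivin et al. (2008), with a completion time limit large enough not to matter. Indeed, the moves of a timed solution can be listed by departure time, and any sequence of moves can be executed one after another.

**Theorem 1** *Deciding whether $\mathrm{OPT}\le K$, with all numbers written in binary, is NEXP-complete and is not in NP. For every fleet size, including one, both statements remain true for a fixed network and a fixed list of origin-destination pairs, the input being only the volumes, $B$ and $K$. The network can be chosen to be of either of the following kinds:*

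*(a) integer points in the plane, with rounded-up Euclidean distances;*

*(b) the vertices of an undirected graph, with distances counted in edges.*

By flow decomposition, the goods in a solution can be divided into finitely many *parcels*. Each parcel is a part of one demand and follows one walk. A parcel that visits a stop twice can wait there instead, which only reduces loads. We may therefore assume that parcels follow simple paths.

**Proposition 2** *Every solution can be replaced, at no greater cost, by one with at most $4n^3\rho$ moves between stops.*

**Proof:** Since parcels follow simple paths, the loads of all moves sum to at most $(n-1)\rho B$. Cut the sequence of moves greedily into maximal blocks whose loads sum to at most $B$. The loads of two consecutive blocks sum to more than $B$, so there are at most $2(n-1)\rho+1\le 2n\rho$ blocks.

Consider one block. For each stop $u$, set $R_u=\{u\}$, and scan the moves between stops in order. Whenever a move $(v,w)$ has $v\in R_u$ and $w\notin R_u$, add $w$ to $R_u$ and mark the move. At most $n^2$ moves of the block are marked. If the block takes a parcel from $u$ to $w$, then $w$ enters $R_u$, so marked moves lead from $u$ to $w$ in chronological order. Reroute the parcel along them. The parcels that move during the block have total volume at most $B$, so no capacity is exceeded.

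All unmarked moves are now empty. Remove the vehicles with no marked move. For the others, replace each run of unmarked moves by at most one empty move, using the triangle inequalities. At most $2n^3\rho$ moves are marked, and each is preceded by at most one new move between stops. □

In particular, the optimum is attained. To decide whether $\mathrm{OPT}\le K$, one can guess the moves of such a solution and find the loads by linear programming. This takes time polynomial in $|I|$ and $\rho$. Hence the problem is in NEXP, and it is in NP when $\rho$ is polynomially bounded. The rest of Theorem 1 is proved in Sections 3 to 5.

## 3 Relay networks

A *relay network* is an acyclic directed graph $H=(W,E)$, without isolated vertices, that has at most one directed path from any vertex to any other. Its vertices are *warehouses* and its arcs are *channels*. Each channel $e$ has a positive integer *size* $s_e$. The channels are partitioned into nonempty *stages* $E_1,\dots,E_k$.

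A *task* on this network consists of:

- a positive integer $N$;
- positive integer *frequencies* $f_e$, with $\sum_{e\in E_i}f_e=N$ for each $i$;
- a set of *jobs* $(o,d,q)$, where $d\neq o$ is reachable from $o$ in $H$ and $q\in\mathbb Q_+$.

We require that
$$\text{the jobs whose path contains } e \text{ have total volume } f_es_e, \qquad \forall e\in E. \tag{1}$$

Initially each job is at its origin. A *plan* consists of $N$ *rounds*. In each round, for $i=1,\dots,k$ in turn, one channel $e\in E_i$ is chosen and exactly $s_e$ units are moved from its tail to its head. These units may be any mixture of the jobs present at the tail. At the end, all jobs must be at their destinations. A job can only travel along its own path, so by (1) a plan uses each channel $e$ exactly $f_e$ times.

### 3.1 Auxiliary graph

We associate a set of stops with a relay network. It consists of the warehouses, of *junctions* $z_1,\dots,z_k$, and of five stops $\alpha_e,\beta_e,\gamma_e,\omega_e,v_e$ for each channel $e$. We call $v_e$ the *cell* of $e$, and we put $z_{k+1}=z_1$.

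For a channel $e=(u,w)\in E_i$, consider the five directed paths
$$(z_i,\alpha_e),\quad(\alpha_e,u,v_e,\beta_e),\quad(\beta_e,\gamma_e),\quad(\gamma_e,v_e,w,\omega_e),\quad(\omega_e,z_{i+1}).$$
We call them the *lines* of $e$. The second and the fourth are *main lines*, and the other three are *links*. Their concatenation is the *passage* of $e$. It visits the cell twice.

Let $A'$ be the set of arcs of all lines. Each arc of $A'$ belongs to exactly one line. The *core* is the directed graph formed by the main lines. It arises from $H$ by subdividing each channel and attaching pendant arcs. Hence it has at most one directed path from any vertex to any other.

### 3.2 Costs

Costs on these stops and the depot are *suitable* if they are symmetric positive integers, satisfy the triangle inequalities, and have the following two properties.

**(C1)** A line from $o$ to $d$ has cost $c(o,d)$ and contains every stop $v$ with $c(o,v)+c(v,d)=c(o,d)$.

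**(C2)** $c(v_0,z_1)<c(v_0,v)$ for every stop $v\ne z_1$.

**Proposition 3** *Every relay network admits suitable costs of kind (a), and suitable costs of kind (b).*

**Proof:** For kind (b), take the undirected graph underlying $A'$ and add the edge $v_0z_1$. Property (C2) is clear, and so is (C1) for links. Let $e=(u,w)$. The only neighbour of $\{\beta_e,\gamma_e\}$ outside this set is $v_e$. Neither $\alpha_e$ nor $\omega_e$ is adjacent to $v_e$. The only common neighbour of $\alpha_e$ and $v_e$ is $u$, and that of $\omega_e$ and $v_e$ is $w$. So each main line is the unique shortest path between its ends.

For kind (a), call a straight line *good* if it passes through a rational point and has a rational unit direction vector. Rational points on a good line are at rational distances. Rational unit vectors are dense in the unit circle.

We place the stops at distinct rational points so that any three collinear stops belong to a common main line. First place the warehouses and junctions with no three collinear. Then treat the channels $e=(u,w)$ one by one. The crossing points of a good line through $u$ with another good line through $w$ are rational, and they are dense in the plane. Choose $v_e$ among them, outside all straight lines spanned by earlier stops. Then choose $\alpha_e,\beta_e$ on the straight line $uv_e$, and $\gamma_e,\omega_e$ on the straight line $v_ew$, in the order prescribed by the main lines. Each of these four points is chosen outside all other straight lines spanned by earlier stops, which excludes only finitely many positions. Finally, place the depot at a new rational point that is closer to $z_1$ than to any other stop.

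Multiply all coordinates by a large integer, so that the coordinates and the distances along main lines become integers. Choose it so large that every strict triangle inequality, and every inequality required in (C2), holds with slack more than 1. Rounding distances up preserves the triangle inequalities, and (C1) and (C2) follow. □

### 3.3 Demands

Fix suitable costs and a task. Let $c_e$ be the cost of the passage of $e$, and put
$$\Delta=\sum_{e\in E}f_es_e\big(c(\alpha_e,\beta_e)+c(\gamma_e,\omega_e)\big),\qquad B=2\Delta+1,$$
$$K_0=\sum_{e\in E}f_ec_e,\qquad K=K_0+2c(v_0,z_1).$$
The SPDPR instance has three families of demands.

- Each job is a demand, with the same origin, destination and volume.
- Each line of each channel $e$ has a *guiding demand* from its first stop to its last. Its volume is $f_eB$ for a link and $f_e(B-s_e)$ for a main line.
- Each channel $e$ has three *exchange demands*: $(v_e,\beta_e,s_e)$, $(\gamma_e,\beta_e,(f_e-1)s_e)$ and $(\gamma_e,v_e,s_e)$.

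For a fixed relay network with fixed costs, we have $K=O(N)$ and $\rho=O(N)$.

**Proposition 4** *For every fleet size, this instance has a solution of cost at most $K$ if and only if the task has a plan.*

**Proof:** Suppose that a plan is given. One vehicle goes to $z_1$, follows the passages of the channels in the order of the plan, and returns to the depot. This costs $K$. In a passage of $e=(u,w)$, it carries $B$ units of the guiding demand on each link, and $B-s_e$ units of the guiding demand along each main line. It uses the remaining space as follows.

- On $(u,v_e)$ it brings the $s_e$ units of jobs prescribed by the plan, and leaves them in the cell.
- On $(v_e,\beta_e)$ it removes the $s_e$ units of exchange demand that lie in the cell.
- On $(\gamma_e,v_e)$ it brings $s_e$ units of exchange demand and leaves them in the cell. These are destined for $v_e$ in the last passage of $e$, and for $\beta_e$ in the others.
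- On $(v_e,w)$ it takes the jobs to $w$.

All demands are delivered.

Conversely, consider a solution of cost at most $K$. Whenever a move $(u,w)$ between stops satisfies $c(u,w)=c(u,v)+c(v,w)$ for a third stop $v$, split it into two moves through $v$. This process ends because costs are positive integers. Then make all parcels follow simple paths. By (C1), a parcel of a guiding demand $p$ now either follows its line or follows a path of cost at least $c(o^p,d^p)+1$. We proceed in four steps.

*Step 1: the number of traversals.* At least two moves are incident with the depot. By (C2), the moves between stops therefore cost at most $K_0$. So the sum over all parcels of volume times path cost is at most $BK_0$. On the other hand,
$$\sum_{p\text{ guiding}}q^p\,c(o^p,d^p)=BK_0-\Delta .$$
Hence the guiding parcels that do not follow their lines have total volume at most $\Delta$. Each arc of the passage of $e$ thus carries at least
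$$f_e(B-s_e)-\Delta\ \ge\ f_eB-2\Delta\ >\ (f_e-1)B$$
units, and is traversed at least $f_e$ times. These traversals already cost $K_0$. So each such arc is traversed exactly $f_e$ times, and no other arc between stops is used. By (C2), exactly one vehicle is used, and its first and last stop is $z_1$.

*Step 2: the paths of the demands.* Each link is either the only arc of $A'$ leaving its tail or the only arc of $A'$ entering its head. Its guiding demand therefore travels on this arc alone, and fills all its traversals. All other demands must stay in the core, where each has just one possible path.

Let $e=(u,w)$. By (1), each of the arcs $(u,v_e)$ and $(v_e,w)$ carries $f_e(B-s_e)$ units of guiding demand and $f_es_e$ units of jobs. Each of the arcs $(v_e,\beta_e)$ and $(\gamma_e,v_e)$ carries $f_e(B-s_e)$ units of guiding demand and $f_es_e$ units of exchange demands. Consequently every move into or out of $v_e$ is full.

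*Step 3: the route.* The guiding demand of a main line of $e$ crosses each arc of that line in $f_e$ moves, with total volume $f_eB-f_es_e$. Any $t$ of these moves therefore carry at least $tB-f_es_e>(t-1)B$ units of it.

All arcs of $A'$ at a warehouse or a cell belong to main lines that have this stop in their interior. Suppose that the vehicle ever leaves such a stop $x$ along a line $\Lambda$ other than the one on which it has just arrived. Consider the first time this happens, and let it be the $t$-th departure from $x$ along $\Lambda$. The vehicle has then arrived at $x$ along $\Lambda$ only $t-1$ times. So more than $(t-1)B$ units of the guiding demand of $\Lambda$ have left $x$, while at most $(t-1)B$ units have entered. This is impossible.

The vehicle thus follows each line to its end. Each of $\alpha_e,\beta_e,\gamma_e,\omega_e$ has only one leaving arc in $A'$. The route is therefore a sequence of passages that runs cyclically through the stages, and by Step 1 it does so $N$ times.

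*Step 4: the cells.* Exactly $s_e$ units originate at $v_e$, and all moves into or out of $v_e$ are full. So the cell holds exactly $s_e$ units whenever the vehicle is elsewhere.

No job uses $(\gamma_e,v_e)$. The jobs carried on $(v_e,w)$ in a passage were therefore in the cell while the vehicle was on $(\beta_e,\gamma_e)$, and they amount to at most $s_e$ units. Over the $f_e$ passages they amount to $f_es_e$ units. Hence each passage takes exactly $s_e$ units of jobs to $w$ and leaves no job in the cell. Since no job uses $(v_e,\beta_e)$, these are exactly the amounts brought from $u$ in the same passage. Jobs move in no other way, so the passages define a plan. □

## 4 Periodic systems

A *periodic system* is a simple bipartite graph, without isolated vertices, between a set $J$ of *variables* and a set $R$ of *equations*. Each edge $jr$ has a coefficient $a_{jr}\in\{-1,1\}$ and a *delay* $\delta_{jr}\in\{0,1\}$. Every variable lies on at least one edge of delay 1. The variables of a subset $J_0\subseteq J$ are *discrete*.

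A *trajectory* of length $N$ is a sequence $\xi(0),\dots,\xi(N)$ in $[-1,1]^J$ such that, for $t=1,\dots,N$, we have $\xi_j(t)\in\{-1,1\}$ for all $j\in J_0$, and
$$\sum_{j\sim r}a_{jr}\,\xi_j(t-\delta_{jr})=0\qquad\forall r\in R. \tag{2}$$
Here $j\sim r$ means that $jr$ is an edge.

*Boundary data* consist of an even integer $N\ge4$ and rational vectors $\xi^{\rm in},\xi^{\rm out}\in[-1,1]^J$ and $\xi^{\rm sum}\in[-2,2]^J$. We require that $\xi^{\rm sum}$ vanish on $J_0$ and that
$$\sum_{j\sim r}a_{jr}\Big(\xi^{\rm sum}_j+\delta_{jr}\big(\xi^{\rm in}_j-\xi^{\rm out}_j\big)\Big)=0\qquad\forall r\in R. \tag{3}$$
A trajectory of length $N$ *fits* the data if $\xi(0)=\xi^{\rm in}$, $\xi(N)=\xi^{\rm out}$ and $\sum_{t=1}^N\xi(t)=\xi^{\rm sum}$.

**Proposition 5** *For every periodic system there are a relay network and a polynomial-time map from boundary data to tasks, such that the task has a plan if and only if some trajectory fits the data. The task has the same number $N$, and the origins and destinations of its jobs do not depend on the data.*

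**Proof:** For each edge $jr$ and each sign $\sigma\in\{-1,1\}$ we introduce a *good* $(j,r,\sigma)$. Its intended amount in round $t$ is $1+\sigma\xi_j(t)$.

*The network.* Every variable and every equation is a warehouse. There are three types of channels, and each good is assigned to one channel of each type.

- *Supply channels* lead from new warehouses, one per channel, to a variable $j$. Let $r_1,\dots,r_{\deg j}$ be the neighbours of $j$, indexed cyclically.
  - If $j\notin J_0$, there are $\deg j$ supply channels of size 2. The $i$-th is assigned $(j,r_i,1)$ and $(j,r_{i+1},-1)$.
  - If $j\in J_0$, there are two supply channels of size $2\deg j$, one for each sign $\sigma$. The channel of sign $\sigma$ is assigned all the goods $(j,r_i,\sigma)$.
- For each edge $jr$, a *transfer channel* of size 2 leads from $j$ to $r$. It is assigned $(j,r,1)$ and $(j,r,-1)$.
- Two *discharge channels* of size $\deg r$ lead from each equation $r$ to two new warehouses. One is assigned the goods $(j,r,a_{jr})$, $j\sim r$. The other is assigned the goods $(j,r,-a_{jr})$, $j\sim r$.

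Since the bipartite graph is simple, directed paths in this network are unique.

The two supply channels of a discrete variable form one stage, and each has frequency $N/2$. Every other channel is a stage by itself and has frequency $N$. The stages come in the following order: supply channels, transfer channels of delay 0, discharge channels, transfer channels of delay 1.

*The jobs.* Consider a good $(j,r,\sigma)$. Let $o$ be the tail of its supply channel and $d$ the head of its discharge channel. If $\delta_{jr}=0$, the good consists of the job $(o,d,N+\sigma\xi^{\rm sum}_j)$. If $\delta_{jr}=1$, it consists of the three jobs
$$\big(r,d,\,1+\sigma\xi^{\rm in}_j\big),\qquad\big(o,d,\,N-1+\sigma(\xi_j^{\rm sum}-\xi_j^{\rm out})\big),\qquad\big(o,r,\,1+\sigma\xi^{\rm out}_j\big).$$
These volumes are nonnegative because $N\ge4$.

The volume of the good on its supply channel and on its transfer channel is $N+\sigma\xi_j^{\rm sum}$. This gives (1) for these channels, since $\xi^{\rm sum}$ vanishes on $J_0$. Its volume on its discharge channel is $N+\sigma\big(\xi_j^{\rm sum}+\delta_{jr}(\xi_j^{\rm in}-\xi_j^{\rm out})\big)$. So (1) for the discharge channels follows from (3).

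*From a trajectory to a plan.* In round $t$, move $1+\sigma\xi_j(t)$ units of $(j,r,\sigma)$ through its supply and transfer channels. Move $1+\sigma\xi_j(t-\delta_{jr})$ units through its discharge channel. For $j\in J_0$, use the supply channel of sign $\xi_j(t)$. For a delayed good, the first job is discharged in round 1, the third job is supplied in round $N$, and all other amounts belong to the second job. Each channel used moves exactly its size; for discharge channels this is (2). Since the trajectory fits the data, all jobs are delivered.

*From a plan to a trajectory.* Warehouse $j$ starts empty, and in each round it receives and sends $2\deg j$ units. So it is empty after every round. The amount of $(j,r,\sigma)$ supplied in round $t$ therefore equals the amount transferred in that round. Call this amount $h_{r,\sigma}$. The transfer channels give $h_{r,1}+h_{r,-1}=2$.

If $j\notin J_0$, the supply channels give $h_{r_i,1}+h_{r_{i+1},-1}=2$, so $h_{r,1}$ does not depend on $r$. If $j\in J_0$ and the supply channel of sign $\sigma$ is used, then $h_{r,-\sigma}=0$ for all $r$. In both cases $h_{r,\sigma}=1+\sigma\xi_j(t)$ for a single number $\xi_j(t)\in[-1,1]$, which is $\pm1$ when $j\in J_0$. Put $\xi(0)=\xi^{\rm in}$.

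Warehouse $r$ starts with two units for each of its delayed edges. By induction on $t$, it holds $2\deg r$ units just before the discharge stages of round $t$, and these stages empty it. Its content at that moment is $1+\sigma\xi_j(t-\delta_{jr})$ units of each good $(j,r,\sigma)$. Its first discharge channel therefore moves
$$\sum_{j\sim r}\big(1+a_{jr}\xi_j(t-\delta_{jr})\big)=\deg r$$
units, which is (2).

At the end, $r$ holds $1+\sigma\xi_j(N)$ units of each delayed good. This must be the volume of the third job of that good. Every variable has a delayed edge, so $\xi(N)=\xi^{\rm out}$. Finally, the total volumes on the transfer channels give $\sum_{t=1}^N\xi(t)=\xi^{\rm sum}$. □

## 5 Simulation of Turing machines

**Proposition 6** *Let $\mathcal L\in\mathrm{NTIME}(2^\ell)$. There are a periodic system and a polynomial-time map from words $w$ of length $\ell$ to boundary data with $N=O(2^\ell)$, such that $w\in\mathcal L$ if and only if some trajectory fits the data.*

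**Proof:** We encode a computation by linear equations and then bring these equations into the required form.

*Step 1: stack machines.* A stack machine has $h$ stacks over an alphabet $\{1,\dots,g\}$ and finitely many rules. A configuration is an $h$-tuple of words, written top symbol first. A rule $\tau$ is a pair $(\pi_\tau,\pi'_\tau)$ of $h$-tuples of words. It applies when each word of $\pi_\tau$ is a prefix of the corresponding stack, and it replaces these prefixes by the words of $\pi'_\tau$.

A nondeterministic multitape Turing machine is simulated step by step with two stacks per tape, bottom markers, and one stack for its state. After acceptance, let the machine erase its stacks and enter a fixed final configuration $Z$. Add the idle rule $(Z,Z)$. We obtain a fixed stack machine, an integer $M\geq2$ equal to a constant times $2^\ell$, and an initial configuration $Z_w$ computable in polynomial time, with the following properties.

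- If $w\in\mathcal L$, then $Z$ can be reached from $Z_w$ in fewer than $M$ steps.
- If $w\notin\mathcal L$, then $Z$ cannot be reached from $Z_w$.

*Step 2: encoding by real numbers.* For a symbol $a$, let $\varphi_a(x)=(x+2a)/(2g+1)$. For a word $\pi=a_1\cdots a_m$, let $\varphi_\pi=\varphi_{a_1}\circ\dots\circ\varphi_{a_m}$. The *code* of $\pi$ is $\langle\pi\rangle=\varphi_\pi(0)$. We apply this notation to tuples componentwise.

The intervals $\varphi_a([0,1])$ are pairwise disjoint subsets of $(0,1]$. By induction on the length of $\pi$, it follows that if $\langle\pi''\rangle=\varphi_\pi(\zeta)$ with $\zeta\in[0,1]$, then $\pi$ is a prefix of $\pi''$ and $\zeta$ is the code of the rest of $\pi''$. In particular, distinct words have distinct codes.

For each rule $\tau$, consider the polytope
$$\Pi_\tau=\big\{\big(\varphi_{\pi_\tau}(\zeta),\varphi_{\pi'_\tau}(\zeta)\big)\ :\ \zeta\in[0,1]^h\big\}.$$
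If $x$ is the code of a configuration, then $(x,x')\in\Pi_\tau$ if and only if $\tau$ applies to that configuration and $x'$ is the code of the result.

The polytope $\Pi_\tau$ is the convex hull of its points with $\zeta\in\{0,1\}^h$. Hence $(x^{i-1},x^i)$ belongs to some $\Pi_\tau$ if and only if there are $\lambda^i_{\tau\zeta}\in[0,1]$ and $\mu^i_\tau\in\{0,1\}$ such that
$$(x^{i-1},x^i)=\sum_\tau\sum_{\zeta\in\{0,1\}^h}\lambda^i_{\tau\zeta}\big(\varphi_{\pi_\tau}(\zeta),\varphi_{\pi'_\tau}(\zeta)\big),\qquad \mu^i_\tau=\sum_\zeta\lambda^i_{\tau\zeta}\ \ \forall\tau,\qquad\sum_\tau\mu^i_\tau=1. \tag{4}$$
Fix a rational solution $(\lambda^*,\mu^*)$ of (4) for the idle step from $\langle Z\rangle$ to $\langle Z\rangle$.

*Step 3: homogeneous equations.* Let $y^i$ be the vector $2(x^i,\lambda^i,\mu^i)-\mathbf 1$, extended by one coordinate $\chi^i$. Call the coordinates that come from $\mu$ discrete. Rewrite (4) in terms of $y$ and multiply each constant term by $\chi^i$. Add the equation $\chi^i=\chi^{i-1}$ and clear denominators. This gives fixed integer matrices $C,C'$ and the system
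$$Cy^i+C'y^{i-1}=0,\qquad i=1,\dots,M. \tag{5}$$
When $\chi^0=1$, this system is equivalent to (4).

Let $y^{\rm in}$ and $y^{\rm out}$ correspond to $(\langle Z_w\rangle,\lambda^*,\mu^*)$ and $(\langle Z\rangle,\lambda^*,\mu^*)$, both with $\chi=1$. An accepting computation can be padded to length $M$ by at least one idle step. Therefore $w\in\mathcal L$ if and only if (5) has a solution with $y^0=y^{\rm in}$, $y^M=y^{\rm out}$, all coordinates in $[-1,1]$, and discrete coordinates equal to $\pm1$.

*Step 4: prescribing the sums.* The sum of the vectors $y^i$ depends on the computation, whereas boundary data have to specify it in advance. We therefore interleave the computation with its negative. Put $N=2M$ and take two vectors of variables $\phi$ and $\psi$, subject to
$$C\phi(t)+C'\psi(t-1)=0,\qquad\psi(t)-\phi(t-1)=0,\qquad t=1,\dots,N. \tag{6}$$
The discrete variables are the coordinates of $\phi$ that are discrete in $y$. For $\xi=(\phi,\psi)$, prescribe
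$$\xi^{\rm in}=(-y^{\rm in},y^{\rm in}),\qquad\xi^{\rm out}=(-y^{\rm out},y^{\rm out}),\qquad\xi^{\rm sum}=(0,\,y^{\rm out}-y^{\rm in}).$$
These vectors lie in the required ranges, and $\xi^{\rm sum}$ vanishes on the discrete variables. For the two groups of equations in (6), condition (3) reads
$$C\,0+C'\big((y^{\rm out}-y^{\rm in})+y^{\rm in}-y^{\rm out}\big)=0,\qquad (y^{\rm out}-y^{\rm in})-\big(0-y^{\rm in}+y^{\rm out}\big)=0 .$$
Both identities hold for every $w$.

Given a solution of (5) as in Step 3, set $\phi(2i-1)=y^i$ for $1\le i\le M$ and $\phi(2i)=-y^i$ for $0\le i\le M$. Set $\psi(0)=y^0$ and $\psi(t)=\phi(t-1)$ for $t\ge1$. Then (6) holds, and the end values are the prescribed ones. Moreover,
$$\sum_{t=1}^N\phi(t)=0,\qquad\sum_{t=1}^N\psi(t)=\phi(0)-\phi(N)=y^{\rm out}-y^{\rm in}.$$

Conversely, given a trajectory of (6) that fits the data, put $y^i=\psi(2i)$. Then $y^0=y^{\rm in}$ and $y^M=y^{\rm out}$. For $i\ge1$ we have $y^i=\phi(2i-1)$. So the discrete coordinates of $y^i$ are $\pm1$, and (6) at $t=2i-1$ gives (5).

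*Step 5: unit coefficients.* No equation of (6) contains the same variable at two different times. Discard the equations that are identically zero. Let $\kappa\ge2$ bound the absolute values of the coefficients. Replace each variable by $\kappa$ copies with the same boundary data, all discrete if the variable is discrete. Add equations saying that consecutive copies agree at time $t$, and further equations saying that they agree at time $t-1$. Replace each term with coefficient $a$ by $|a|$ distinct copies, each with the sign of $a$.

The result is a periodic system in which every variable has a delayed edge. Condition (3) is preserved, and so is the existence of a trajectory that fits the data. □

Combining Propositions 3 to 6 gives the following reduction.

**Proposition 7** *Let $\mathcal L\in\mathrm{NTIME}(2^\ell)$. There is a fixed network of kind (a), and also one of kind (b), with a fixed list of origin-destination pairs and the following property. From a word $w$ of length $\ell$ one can compute in polynomial time volumes, a capacity $B$ and an integer $K$, with $\rho=O(2^\ell)$, such that for every fleet size $w\in\mathcal L$ if and only if $\mathrm{OPT}\le K$.* □

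**Proof of Theorem 1:** Membership in NEXP was shown in Section 2. By padding, $\mathrm{NTIME}(2^\ell)$ contains a NEXP-complete language $\mathcal L_0$. By the hierarchy theorem, it contains a language $\mathcal L_1\notin\mathrm{NTIME}(2^\ell/\ell)$. The language
$$\mathcal L=\{0w:w\in\mathcal L_0\}\cup\{1w:w\in\mathcal L_1\}$$
lies in $\mathrm{NTIME}(2^\ell)$ and is NEXP-hard. It is not in $\mathrm{NTIME}(2^\ell/\ell)$, and hence not in NP. Apply Proposition 7 to $\mathcal L$. □

## 6 Mixed-integer linear programming formulations

A *model* is a deterministic algorithm that associates with each instance a mixed-integer linear minimization program with rational data. It is *exact* if the optimal value of the program is always OPT. We make no assumption on the meaning of the variables. The *size* of a program is its encoding length, with only the nonzero coefficients listed.

### 6.1 Size of exact models

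We need a standard bound on the size of solutions (see Schrijver, 1986, Chapter 17), with an explicit exponent.

**Proposition 8** *Feasibility of a mixed-integer linear system of size $S$ can be decided in nondeterministic time $S^2(\log S)^{O(1)}$.*

**Proof:** We may assume that the system is $Dx\le b$, $x\ge0$, with some coordinates required to be integers. Multiply each row by the product of its denominators. A row of encoding length $S_i$ then has $\ell_1$-norm $2^{O(S_i)}$, right-hand side included. By Hadamard's inequality, all subdeterminants of $(D,b)$ are bounded in absolute value by some $U=2^{O(S)}$.

A feasible point is a convex combination of vertices of the linear relaxation, plus a nonnegative combination of $O(S)$ integer rays. These vertices and rays can be taken with entries at most $U$. Subtracting integer multiples of the rays gives a feasible point with entries $O(SU)$. Fix its integer coordinates and move to a vertex of the remaining polyhedron. By Cramer's rule, we obtain a feasible point whose coordinates have a common denominator, and this denominator and all numerators have $O(S)$ bits.

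Guess these $O(S)$ integers. Scaling the rows, checking them and checking integrality take $O(S)$ arithmetic operations on integers of $O(S)$ bits. With fast multiplication and division, each operation takes time $S(\log S)^{O(1)}$. Sorting brings the operands together within the stated total time. □

**Theorem 9**

*(i) For every fixed network and list of origin-destination pairs, there is an exact time-indexed model with $O(\rho)$ variables, constraints and nonzero coefficients.*

*(ii) Let $\varepsilon>0$. On the networks of Theorem 1, even with one vehicle, no exact model runs in time $\rho^{1-\varepsilon}|I|^{O(1)}$ and produces programs of size $\rho^{1/2-\varepsilon}|I|^{O(1)}$. The same holds if the optimal value is only required to differ from OPT by less than $1/2$.*

**Proof:** For (i), take the multicommodity flow formulation of Kerivin et al. (2008), with unit durations and completion time limit $T=4n^3\rho$. Its solutions give solutions of the SPDPR of the same cost. By Proposition 2, some optimal solution fits within this limit when its moves are executed one at a time.

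For (ii), suppose that such a model exists, and let $\mathcal L$ be the language in the proof of Theorem 1. Given a word $w$ of length $\ell$, compute the instance of Proposition 7 and run the model. Add the constraint that the objective is at most $K+1/2$. Since OPT and $K$ are integers, the resulting system is feasible if and only if $w\in\mathcal L$.

We have $\rho=O(2^\ell)$ and $|I|=\ell^{O(1)}$. By Proposition 8, we can thus recognize $\mathcal L$ in nondeterministic time
$$\big(2^{(1-\varepsilon)\ell}+2^{(1-2\varepsilon)\ell}\big)\ell^{O(1)}=O(2^\ell/\ell).$$
This contradicts the choice of $\mathcal L$. □

In particular, no exact model runs in polynomial time.

### 6.2 Models with many constraints or columns

Branch-and-cut and column generation work with programs that are too large to be written down. Theorem 1 also restricts these programs. Below, "polynomial" means polynomial in $|I|$.

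**Corollary 10** *On the networks of Theorem 1, there is no exact formulation of either of the following types.*

*(i) A mixed-integer program whose variables, finite variable bounds and objective are computable in polynomial time, and whose constraints have polynomial encoding length and can be separated in polynomial time.*

*(ii) A program $\min\{c^\top x: Dx=b,\ x\ge0\text{ integer}\}$ with integer data, where $b$ is computable in polynomial time, and the columns together with their costs have polynomial encoding length and can be recognized in polynomial time.*

*Moreover, unless EXP = NEXP, there is no exact model that runs in exponential time and has only polynomially many integer variables, with bounds of polynomial encoding length. This holds whatever the number of continuous variables and constraints.*

**Proof:** In case (i), fix the integer coordinates of an optimal solution and take an optimal vertex of the remaining polytope. This point has polynomial encoding length, and the separation routine verifies its feasibility. The decision problem would be in NP.

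In case (ii), we use the following theorem of Eisenbrand and Shmonin (2006). A nonnegative integer combination of vectors in $\mathbb Z^d$, with entries of absolute value at most $U$, is also such a combination of at most $2d\log_2(4dU)$ of these vectors. Apply it to the columns extended by their costs. Some optimal solution then uses polynomially many columns. The program restricted to these columns has polynomial size, so it has an optimal solution of polynomial encoding length. Again the decision problem would be in NP.

For the last statement, enumerate the values of the integer variables and solve a linear program for each. This decides the problem in deterministic exponential time. □

## 7 Concluding remarks

We have determined the complexity of the SPDPR and shown that, with volumes in binary, it has no compact exact model. Removing the time index cannot make the size of a model independent of the number of truckloads. In every efficiently generated model, some polynomial dependence on that number remains.

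The hard instances have special features. The fixed network is large. Some demands fill exponentially many trucks, while the others together fill less than one. Both a large $\rho$ and continuous splitting are essential, in the following sense. If $\rho$ is polynomially bounded, the problem is in NP by Proposition 2. If volumes and all loads must be integers, then the stocks, the number of vehicles at each vertex and the cost incurred so far can be stored in polynomial space. That version is therefore in PSPACE by Savitch's theorem (Savitch, 1970). Unless PSPACE = NEXP, allowing fractional loads makes the problem strictly harder.

Theorem 9 leaves a gap between the exponents $1/2$ and $1$. The loss arises in Proposition 8, because a program of size $S$ may have about $S$ variables that each need about $S$ bits. It would be interesting to close this gap. It would also be interesting to know the complexity of the SPDPR on trees, where our construction does not apply.
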